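# Integer Temperatures and the Necessity of Scale Separation in Maximum Marginal Likelihood Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Diffusion-based methods for maximum marginal likelihood estimation aim at a parameter law proportional to $p_\theta(y)^\beta$. The slow-fast Langevin dynamics of Akyildiz, Ottobre and Souttar reaches every $\beta>0$ with one latent particle, but only at infinite scale separation. The interacting particle Langevin dynamics needs no limit, but ties $\beta$ to the number $N$ of particles. In this paper we ask whether one diffusion can have both advantages. We consider all finite-dimensional diffusions with a noisy parameter, overdamped or kinetic, that read the potential and finitely many of its derivatives at $N$ latent particles. Auxiliary variables and signed importance weights are allowed. Under growth and moment conditions, we show that such a diffusion can be exact on an open set of models only if $\beta\in\{0,1,\dots,N\}$, even among strongly convex models. For any other $\beta$, its worst-case bias on a ball of models of radius $\delta\to0$ is at least $\delta^{N+1+o(1)}$, and this exponent is attained. Finally, on the torus, we show that every Langevin-type scheme without sufficient scale separation behaves on some models like a mixture of interacting particle systems with at most $N$ particles. The interacting particle dynamics is therefore a worst-case optimal optimiser in this class.

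## 1 Introduction

Fitting a latent variable model means maximising a likelihood $p_\theta(y)=\int p_\theta(x,y)\,\mathrm dx$ of which only the integrand can be evaluated. The classical approach to this maximum marginal likelihood estimation (MMLE) problem is the EM algorithm [8]. More recent methods replace its two steps by Langevin and gradient updates [7, 13]. When noise is added to the parameter update, the natural target is the law proportional to $p_\theta(y)^\beta$, which concentrates on the maximisers as the inverse temperature $\beta$ grows.

Two constructions reach this target. Akyildiz, Ottobre and Souttar [1] run one latent particle $1/\epsilon$ times faster than the parameter. Their Slow-Fast Langevin Algorithm (SFLA) allows any $\beta>0$, at the price of stiffness and an $O(\epsilon)$ bias. The Interacting Particle Langevin Algorithm (IPLA) [2] runs $N$ particles at the speed of the parameter. In continuous time it has no bias, but it only gives $\beta=N$.

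It is observed in [1] that the two systems have the same averaged dynamics when $\beta=N$. This suggests looking for a common generalisation. *Is there a diffusion with a fixed number of particles that has an arbitrary inverse temperature and no bias?* The room for design is large: correlated noises, higher derivatives, thermostats, momenta and importance weights are all available. Counting evaluations gives no obstruction, since even one particle explores the whole latent space over time.

**Contributions.** We answer the question in the negative and measure the failure.

- With $N$ particles, the inverse temperatures that can be sampled exactly are $0,1,\dots,N$. At any other $\beta$, every scheme is biased on a generic model (Theorem 2).
- Near a known model, the bias can be made to vanish to order $N+1$ in the size of the perturbation, and to no higher order (Theorem 1 and Proposition 1).
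- For parameter equations of Langevin type, the worst-case bias in total variation equals $1$, and no $N$-particle scheme is a better optimiser than IPLA in the worst case. This holds even if the particles are resampled from the exact posterior, unless their speed is at least of the order of the squared Lipschitz constant of the potential in $\theta$ (Theorem 3 and Corollary 1).

Section 2 recalls the two dynamics and Section 3 defines the class of schemes. Section 4 states the results and compares them with the literature. Section 5 lists the assumptions and derives the theorems from four lemmas, which are proved in the Appendix. Section 6 gives two examples.

## 2 Background

### 2.1 Problem definition

The data $y$ are fixed, $\theta\in\mathbb R^{d_\theta}$ and $x\in\mathbb R^{d_x}$. We identify a model with its potential $U(\theta,x)=-\log p_\theta(x,y)$ and write

$$p_U(\theta)=\int e^{-U(\theta,x)}\,\mathrm dx,\qquad \rho_\beta[U](\mathrm d\theta)\propto q(\theta)\,p_U(\theta)^\beta\,\mathrm d\theta .$$

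For MMLE one takes $q=1$ and $\beta>0$. We allow a prior factor $q$ and any real $\beta$. Total variation is normalised so that two probability measures are at distance at most $1$.

### 2.2 The slow-fast and interacting particle dynamics

Let $q=1$. SFLA discretises the system

$$\mathrm d\theta_t=-\nabla_\theta U(\theta_t,X_t)\,\mathrm dt+\sqrt{2/\beta}\,\mathrm dB^0_t,\qquad \mathrm dX_t=-\epsilon^{-1}\nabla_xU(\theta_t,X_t)\,\mathrm dt+\sqrt{2/\epsilon}\,\mathrm dB^1_t. \tag{1}$$

As $\epsilon\to0$, the parameter approaches the Langevin diffusion for $\rho_\beta[U]$. Under convexity assumptions, the weak error is $O(\epsilon)$ uniformly in time [1, 6]. For smooth $U$ on a torus with $d_\theta=1$, the invariant law has density $1+\epsilon\mathfrak h+O(\epsilon^2)$, in $L^2$, with respect to $\rho_\beta[U](\mathrm d\theta)\,p_\theta(x|y)\,\mathrm dx$ [20, Theorem 3].

IPLA discretises

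$$\mathrm d\theta_t=-\frac1N\sum_{j=1}^N\nabla_\theta U(\theta_t,X^j_t)\,\mathrm dt+\sqrt{2/N}\,\mathrm dB^0_t,\qquad \mathrm dX^j_t=-\nabla_xU(\theta_t,X^j_t)\,\mathrm dt+\sqrt2\,\mathrm dB^j_t. \tag{2}$$

The law proportional to $\prod_je^{-U(\theta,x^j)}$ is invariant [2, Proposition 3.3], and its $\theta$-marginal is $\rho_N[U]$.

## 3 General particle schemes for MMLE

What (1) and (2) share is that they consult the model only where their particles are. We keep this property and leave the rest of the design free.

The state is $z=(\theta,x^1,\dots,x^N,w)\in E=\mathbb R^{d_\theta+Nd_x+d_w}$, where $w$ collects any finite number of auxiliary variables. Fix an integer $r\ge0$ and let

$$\mathcal JU(z)=\big(\partial^\alpha U(\theta,x^j)\big)_{|\alpha|\le r,\;1\le j\le N}.$$

An **$N$-particle scheme** is a triple $(A,b,W)$ of smooth functions of $(z,\mathcal JU(z))$. Here $A$ is a positive semidefinite matrix, $b$ is a vector and $W$ is a real weight. On the model $U$ the scheme has generator

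$$\mathcal L_U=A(z,\mathcal JU(z)):\nabla^2+b(z,\mathcal JU(z))\cdot\nabla .$$

A probability measure $\pi$ is **stationary** if $\pi(\mathcal L_Ug)=0$ for all $g\in C_c^\infty(E)$. Every invariant law has this property. Its **output** is the signed measure $\pi^W$ on the parameter space given by

$$\pi^W(f)=\pi\big(Wf(\theta)\big)\big/\pi(W).$$

When $W=1$, this is the $\theta$-marginal. We call $\pi$ **$M$-admissible** if

$$\int e^{|z|^{1/M}}\,\mathrm d\pi\le M\qquad\text{and}\qquad|\pi(W)|\ge1/M .$$

The scheme is **exact** on $U$ if, for some integer $M$, some $M$-admissible stationary law has output $\rho_\beta[U]$. We assume neither uniqueness nor ergodicity.

**Note 1.** Any single model can be sampled exactly, because $\nabla\log p_U$ can be written into the coefficients. Exactness is therefore only meaningful on a family of models. We let the designer know a reference model $U$ completely, and test the scheme on $U+u$. The perturbation $u$ belongs to the Fréchet space $C_K^\infty$ of smooth functions supported in $K=K_\theta\times K_x$, a fixed product of closed balls, however small.

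## 4 Main results

We first state the local results, Theorem 1 and Proposition 1, and their consequence, Theorem 2. We then turn to the global result, Theorem 3. The assumptions are listed in Section 5.1. In short, the coefficients grow polynomially, and one coordinate of $\theta$ receives noise, directly or through a velocity.

**Theorem 1.** *Let Assumptions 1–3 hold and let $\beta\notin\{0,\dots,N\}$. Fix integers $l,M\ge1$ and $\eta>0$. For every sufficiently small $\delta$ there is $u\in C_K^\infty$ with $\|u\|_{C^l}\le\delta$ such that every $M$-admissible stationary law $\pi$ of $\mathcal L_{U+u}$ satisfies*

$$\big\|\pi^W-\rho_\beta[U+u]\big\|_{\rm TV}\ge\delta^{N+1+\eta}.$$

The exponent $N+1$ is optimal.

**Proposition 1.** *Let Assumption 1 hold with $q>0$. Suppose that all derivatives of $U$, $\log q$ and $\log p_U$ grow at most polynomially, and that*

$$\mu_0=\rho_\beta[U](\mathrm d\theta)\prod_{j=1}^N\frac{e^{-U(\theta,x^j)}}{p_U(\theta)}\,\mathrm dx^j$$

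*integrates $e^{|z|^c}$ for some $c>0$. Then there are constants $C,M$ and an $N$-particle scheme with $W=1$, satisfying Assumptions 2 and 3, with the following property. For every $u\in C_K^\infty$ with $\|u\|_\infty$ small, $\mathcal L_{U+u}$ has an $M$-admissible stationary law whose output is within $C\|u\|_\infty^{N+1}$ of $\rho_\beta[U+u]$ in total variation.*

**Theorem 2.** *Let Assumptions 1–3 hold, and let $\mathcal B\subset C_K^\infty$ be the open ball defined in Section 5.1. If $\beta\notin\{0,\dots,N\}$, the set of $u\in\mathcal B$ for which the scheme is exact on $U+u$ is meagre. In particular, it has empty interior.*

The exceptional values do occur. For $\beta\in\{0,\dots,N\}$, the Langevin diffusion for $q(\theta)\prod_{j\le\beta}e^{-U(\theta,x^j)}$ has marginal $\rho_\beta[U]$ on every model. Thus no design in our class adds a single temperature to those that replication already provides.

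The mechanism is as follows. We perturb $U$ in $N+1$ disjoint regions of the latent space, with a different high frequency in $\theta$ for each region. The function $p_U^\beta$ then contains the sum of all $N+1$ frequencies, with a coefficient proportional to $\beta(\beta-1)\cdots(\beta-N)$. The noise in $\theta$ erases a high frequency long before a particle can travel between regions. To produce the sum frequency, the scheme would need a particle in all $N+1$ regions at once.

**Note 2.** Theorem 2 also applies to two Bayesian problems.

- The case $\beta=-1$ is a posterior with an intractable normalising constant.
- Generically, no scheme as above has an admissible stationary law whose $(\theta,x^1)$-marginal is the cut distribution $q(\theta)p_\theta(x|y)$. Indeed, take nonnegative $\chi_0,\varphi_0\in C_c^\infty$ with $\chi_0>0$ on $K_\theta$ and $\varphi_0\neq0$. The weight $W=\chi_0(\theta)\varphi_0(x^1)e^{(U+u)(\theta,x^1)}$ would make such a scheme exact for $\beta=-1$ and the prior factor $\chi_0q$.

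We now ask how large the bias can be, and what it means for optimisation. For this we let $\theta$, $x$ and $w$ range over tori, with $\mathbb T=\mathbb R/\mathbb Z$, and set $q=W=1$. Write $\mathbf U=(U(\theta,x^j))_{j\le N}$. A **parameter equation of Langevin type** is an operator

$$\mathcal L^\theta_U=A(z,\mathbf U):\nabla_\theta^2+\Big(b_0(z,\mathbf U)+\sum_{j=1}^NG_j(z,\mathbf U)\nabla U(\theta,x^j)\Big)\cdot\nabla_\theta, \tag{3}$$

with smooth coefficients and $A$ positive definite. The full generator is $\mathcal L_U^\theta+\mathcal R$. We say that the latent dynamics $\mathcal R$ has **speed at most $1/\epsilon$** if

$$\|\mathcal Rg\|_\infty\le\epsilon^{-1}\|g\|_{(2)}+\epsilon^{-1/2}\|\nabla_\theta g\|_{(1)}\qquad\text{for all smooth }g. \tag{4}$$

Here $\|\cdot\|_{(k)}$ is the largest supremum norm of a derivative of order $0,\dots,k$ in the variables $(x^1,\dots,x^N,w)$. The second term allows correlated noises. The operator $\mathcal R$ may have jumps, and may depend on the whole model in any way.

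A **likelihood profile** consists of rational levels $0<\ell_1<\dots<\ell_n$ and positive rational volumes $\alpha_1,\dots,\alpha_n$ with sum $1$. If the likelihood equals $\ell_i$ on a set of volume $\alpha_i$, its law at inverse temperature $s$ is the probability measure

$$\varrho_s\propto\sum_{i=1}^n\alpha_i\ell_i^s\,\delta_{\ell_i}.$$

**Theorem 3.** *Fix a parameter equation (3), a likelihood profile, $\beta\in\mathbb R$ and $\eta\in(0,1)$. There are a smooth $V:\mathbb T\times\mathbb T^{d_x}\to\mathbb R$ and a constant $C$ such that the models $U_\lambda(\theta,x)=V(\lambda\theta_1,x)$, $\lambda=1,2,\dots$, have the following properties.*

*(i) The maximum of $p_{U_\lambda}$ is $\ell_n$. For $s\in\{0,\dots,N,\beta\}$, the law of $p_{U_\lambda}(\theta)$ under $\rho_s[U_\lambda]$ is within $\eta$ of $\varrho_s$ in total variation.*

*(ii) For every latent dynamics of speed at most $1/\epsilon$ and every stationary law $\pi$, there is a probability vector $(c_0,\dots,c_N)$ with*

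$$\Big\|\mathrm{Law}_\pi\big(p_{U_\lambda}(\theta)\big)-\sum_{k=0}^Nc_k\varrho_k\Big\|_{\rm TV}\le\eta+C\Big(\frac1\lambda+\frac1{\lambda\sqrt\epsilon}\Big).$$

**Corollary 1.** *Suppose that the latent dynamics has speed $o(\lambda^2)$ on each family $U_\lambda=V(\lambda\theta_1,x)$, and let $\eta>0$.*

*(a) If $\beta\notin\{0,\dots,N\}$, there is a smooth model $U$ on which the $\theta$-marginal of every stationary law is at total variation distance at least $1-\eta$ from $\rho_\beta[U]$.*

*(b) Every likelihood profile is realised, in the sense of Theorem 3(i), by a model $U$ on which every stationary law satisfies*

$$\pi\big(p_U(\theta)\ge\ell\big)\le\rho_N[U]\big(p_U(\theta)\ge\ell\big)+\eta\qquad\text{for all }\ell .$$

**Note 3.** We comment on the scope of these statements.

- The speed condition holds for (1) with any fixed $\epsilon$, for (2), and for exact posterior resampling at any fixed rate.
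- The law $\rho_N[U]$ in (b) is that of IPLA. Taking $N=1$, the dynamics (1) with fixed $\epsilon$ and arbitrarily large $\beta$ is, in the worst case, no better an optimiser than with $\beta=1$.
- The threshold $\epsilon\asymp\lambda^{-2}$ is sharp. Under (1) for $U_\lambda$, the pair $(\lambda\theta_1,X)$ is a time change of (1) for $V$ with parameter $\epsilon\lambda^2$. By [20, Theorem 3], the law of the likelihood is within $O(\epsilon\lambda^2)$ of its law under $\rho_\beta[U_\lambda]$.
- The models of Theorem 3 are multimodal, so it does not conflict with the convex guarantees of [1]. Theorems 1 and 2 do apply to convex models (Section 6.1).

### 4.1 Relation to literature

System (1) is known in molecular simulation as temperature-accelerated dynamics [15]. In statistical physics, it was used to give meaning to a non-integer number $\beta$ of replicas [5]. In that language, Theorem 2 says that non-integer replica numbers cannot be realised at finite scale separation.

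#### 4.1.1 Relation to slow-fast and interacting particle algorithms

The closest works are [1], [2] and [20]. Each fixes a dynamics and bounds, expands or computes its stationary error. We know of no earlier lower bound that holds for all diffusions with $N$ particles.

Replicating the latent variable to obtain an integer power goes back at least to [9], and a kinetic version is studied in [21]. In [11], a fractional power of one extra replica is used to interpolate between the integer targets.

Sharrock and Akyildiz [19] remove the lag of the particles by transporting them along with the parameter. The exact transport solves a partial differential equation involving the whole posterior, and in practice it may be fitted from the particles. Once the parameter is noisy, Theorem 2 shows that no fit satisfying our assumptions yields a new exact temperature.

#### 4.1.2 Relation to exact simulation

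Pseudo-marginal methods [3] turn nonnegative unbiased estimators into exact samplers, and Proposition 1 applies this idea to a Taylor polynomial. The existence of such estimators is studied in [10, 12]. Yan et al. [22] show that an exact sampler for the $k$-th power of an unknown discrete law must observe its output $k$ times. These results concern streams of independent samples. Our schemes have derivatives, memory and unlimited time, and Theorems 1 and 2 do not rely on positivity.

Doubts about exact Markov chains for the two problems of Note 2 were raised in [16] and [18]. Our results concern diffusions only. They do not apply to algorithms that hold $\theta$ fixed during an inner computation.

The proofs use three existing ideas. Isolating a mixed derivative through interacting waves is the higher-order linearisation method from inverse problems [14]. Symmetrising a function of $N$ coordinates into a polynomial of degree $N$ comes from query complexity [4]. The averaging step is the perturbed test function method [17].

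## 5 Statement of assumptions and proofs

### 5.1 Assumptions

Write $\langle z\rangle=1+|z|$. Fix $\xi_0>0$ and let $\mathcal B=\{u\in C_K^\infty:\max_{|\alpha|\le r}\|\partial^\alpha u\|_\infty<\xi_0\}$.

**Assumption 1** (Reference model). The functions $U$, $p_U$ and $q\ge0$ are finite and smooth, $q>0$ on $K_\theta$, and $qp_U^\beta$ is integrable.

**Assumption 2** (Growth of coefficients). The map $(z,\xi)\mapsto(A,b,W)(z,\mathcal JU(z)+\xi)$ and each of its derivatives are bounded by $C\langle z\rangle^C$ for $|\xi|_\infty\le\xi_0$. The constant may depend on the derivative.

**Assumption 3** (Noise in the parameter). One of the following holds at all points $(z,\mathcal JU(z)+\xi)$ with $|\xi|_\infty\le\xi_0$.

- (a) *Overdamped case:* $A_{\theta_1\theta_1}\ge C^{-1}\langle z\rangle^{-C}$.
- (b) *Kinetic case:* for some coordinate $v$ of $w$ and some constant $\sigma>0$, we have $A_{\theta_1\theta_1}=0$, $b_{\theta_1}=v$ and $A_{vv}=\sigma^2$.

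The other variables may be arbitrarily degenerate. If the assumptions hold for $U$, they hold for each $U+u$ with $u\in\mathcal B$, with a smaller $\xi_0$. Section 6.2 shows that Assumption 3 cannot be dropped.

### 5.2 High-frequency estimates

Let $m=N+1$. Choose nonzero smooth functions $\varphi_1,\dots,\varphi_m\ge0$ with disjoint supports in $K_x$, and a nonzero smooth $\chi$ supported in $K_\theta$ with $0\le\chi\le1$. Let $k_i=(m+2)^i$ and $\mathbf 1=(1,\dots,1)$. Then

$$n\in\mathbb Z^m,\quad|n|_1\le m,\quad(n-\mathbf 1)\cdot k=0\quad\Longrightarrow\quad n=\mathbf 1. \tag{5}$$

Indeed, the first nonzero entry of $n-\mathbf 1$ would be divisible by $m+2$ and of modulus at most $m+1$. For $\lambda\ge1$ set

$$u_\lambda(\theta,x)=\chi(\theta)\sum_{i=1}^m\cos(k_i\lambda\theta_1)\varphi_i(x),\qquad f_\lambda(\theta)=\chi(\theta)\,e^{-\mathrm i(\mathbf 1\cdot k)\lambda\theta_1}.$$

For $I\subset\{1,\dots,m\}$, let $E_I$ be the closed set of states in which $\operatorname{supp}\varphi_i$ contains a particle for every $i\in I$. There are only $N$ particles, so

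$$E_I\cap E_{I'}=E_{I\cup I'},\qquad E_{\{1,\dots,m\}}=\emptyset. \tag{6}$$

Let $\mathcal S^\mu$ be the space of families $F=(F_\lambda)_{\lambda\ge1}$ of smooth complex functions on $E$ such that, for every multi-index $\alpha$,

$$|\partial^\alpha F_\lambda(z)|\le C_\alpha\lambda^{\mu+\alpha_v/3}\langle z\rangle^{C_\alpha}.$$

Here $\alpha_v$ is the number of $v$-derivatives in the kinetic case, and $\alpha_v=0$ in the overdamped case. Assumptions 1–3 are in force in the next three lemmas.

**Lemma 1.** *Let $\kappa$ be a nonzero integer, let $J>0$, and let $F\in\mathcal S^\mu$ vanish outside $E_I$. There is $G\in\mathcal S^\mu$, vanishing outside $E_I$, with*

$$e^{-\mathrm i\kappa\lambda\theta_1}\mathcal L_U\big(e^{\mathrm i\kappa\lambda\theta_1}G\big)-F\in\mathcal S^{-J}.$$

**Lemma 2.** *Let $s=r+2$. For all $J$ and $M$ there is $C$ such that, for large $\lambda$ and $0<\tau\le\lambda^{-s}$, every $M$-admissible stationary law of $\mathcal L_{U+\tau u_\lambda}$ satisfies*

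$$|\pi^W(f_\lambda)|\le C\big(\lambda^{-J}+(\tau\lambda^s)^{m+1}\big).$$

**Lemma 3.** *There is $c_*\ne0$ such that, for fixed $\gamma>0$ and $\tau=\lambda^{-\gamma}$,*

$$\rho_\beta[U+\tau u_\lambda](f_\lambda)=\tau^m\big(c_*\,\beta(\beta-1)\cdots(\beta-N)+o(1)\big)\qquad\text{as }\lambda\to\infty .$$

*Proof of Theorem 1.* Choose $\gamma>\max\{l,s(m+1)\}$ with $\gamma m/(\gamma-l)<m+\eta$. Let $\tau=\lambda^{-\gamma}$ and $J=\gamma m+1$. Lemma 2 gives $\pi^W(f_\lambda)=o(\tau^m)$, uniformly over $M$-admissible stationary laws. Since $|f_\lambda|\le1$, Lemma 3 shows that the bias is at least $c\lambda^{-\gamma m}$ for some $c>0$ and all large $\lambda$.

We also have $\|\tau u_\lambda\|_{C^l}\le C_l\lambda^{l-\gamma}$. Choose $\lambda$ so that the right-hand side equals $\delta$. The bias is then at least $c'\delta^{\gamma m/(\gamma-l)}$, which exceeds $\delta^{m+\eta}$ for small $\delta$. ∎

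*Proof of Theorem 2.* Let $\mathcal E_M$ be the set of $u\in\mathcal B$ for which some $M$-admissible stationary law has output $\rho_\beta[U+u]$. Theorem 1, applied with each $U+u$ as the reference model, shows that $\mathcal E_M$ has empty interior.

It is also closed in $\mathcal B$. Suppose $u_j\in\mathcal E_M$ converge to $u\in\mathcal B$, and let $\pi_j$ be corresponding laws. They are tight, so a subsequence converges weakly to some $\pi$, which inherits the moment bound. The coefficients converge locally uniformly, so $\pi$ is stationary for $\mathcal L_{U+u}$. Assumption 2 and the moment bound make the weights uniformly integrable. Hence $|\pi(W)|\ge1/M$, and the outputs converge weakly to $\pi^W$. Since $\rho_\beta[U+u_j]\to\rho_\beta[U+u]$, we obtain $u\in\mathcal E_M$.

Thus $\bigcup_M\mathcal E_M$ is meagre, and it has empty interior by Baire's theorem. ∎

*Proof of Proposition 1.* Let $\psi$ be smooth and equal to the identity near $0$. Put

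$$\zeta_j=\psi\big(e^{-u(\theta,x^j)}-1\big),\qquad S=\sum_{k=0}^N\binom\beta k\zeta_1\cdots\zeta_k ,$$

and take $\|\psi\|_\infty$ so small that $S\in[1/2,2]$. Since $U$ is known, $\Delta+\nabla\log(S\mu_0)\cdot\nabla$ is an $N$-particle scheme with $r=1$. It satisfies Assumptions 2 and 3(a). The normalisation of $S\mu_0$ is stationary, and it is $M$-admissible with $M$ independent of $u$.

Let $\|u\|_\infty$ be small. Under $\mu_0$ and given $\theta$, the $\zeta_j$ are independent with mean $p_{U+u}/p_U-1=O(\|u\|_\infty)$. By Taylor's theorem,

$$\mu_0(S\mid\theta)=(p_{U+u}/p_U)^\beta+O(\|u\|_\infty^{N+1})$$

uniformly in $\theta$. This gives the claim. ∎

### 5.3 Averaging with the roles reversed

On the models $U_\lambda$, the fast variable is the phase $\omega=\lambda\theta_1$, and it is the particles that are frozen. With $\mathbf V=(V(\omega,x^j))_{j\le N}$, the frozen generator is $\mathcal G_z=a\,\partial_\omega^2+\hat b\,\partial_\omega$, where

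$$a(z,\omega)=A_{\theta_1\theta_1}(z,\mathbf V),\qquad\hat b(z,\omega)=\sum_j(G_j)_{\theta_1\theta_1}(z,\mathbf V)\,\partial_\omega V(\omega,x^j).$$

**Lemma 4.** *There is a smooth $V$ satisfying Theorem 3(i), with the following properties.*

*(a) $\hat b/a=\partial_\omega\Phi$ for a smooth function $\Phi$ on $E\times\mathbb T$.*

*(b) Let $\nu_z$ be the probability measure proportional to $a^{-1}e^\Phi\,\mathrm d\omega$. There are smooth $F_i:\mathbb T\to[0,1]$, vanishing wherever $\int e^{-V(\omega,x)}\mathrm dx\ne\ell_i$, and measurable probability vectors $c(z)$, such that for all $z$ and $i$,*

$$\nu_z(F_i)\ge(1-\eta)\sum_{k=0}^Nc_k(z)\varrho_k(\{\ell_i\}).$$

*Proof of Theorem 3.* We may assume $\epsilon\lambda^2\ge1$, since otherwise (ii) is trivial with $C\ge1$. By Lemma 4(a), $\mathcal G_z=ae^{-\Phi}\partial_\omega e^\Phi\partial_\omega$. Two integrations in $\omega$ therefore give a smooth $g_i$ on $E\times\mathbb T$ with $\mathcal G_zg_i=F_i-\nu_z(F_i)$. By the chain rule and (4),

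$$(\mathcal L^\theta_{U_\lambda}+\mathcal R)\big[g_i(z,\lambda\theta_1)\big]=\lambda^2\big(F_i(\lambda\theta_1)-\nu_z(F_i)\big)+O\big(\lambda+\epsilon^{-1}+\lambda\epsilon^{-1/2}\big).$$

Integrate against $\pi$, divide by $\lambda^2$, and set $c_k=\int c_k(z)\,\mathrm d\pi$. Lemma 4(b) gives

$$\pi\big(p_{U_\lambda}(\theta)=\ell_i\big)\ge(1-\eta)\sum_kc_k\varrho_k(\{\ell_i\})-C\Big(\frac1\lambda+\frac1{\lambda\sqrt\epsilon}\Big).$$

The mixture is supported on the levels, so summing these deficits over $i$ proves (ii). ∎

*Proof of Corollary 1.* The last term in Theorem 3(ii) tends to zero as $\lambda\to\infty$. For $k\le N$, the density of $\varrho_N$ with respect to $\varrho_k$ is nondecreasing, so $\varrho_N$ stochastically dominates $\varrho_k$. Theorem 3 with tolerance $\eta/3$ now gives (b).

For (a), choose rationals $\gamma_-<\beta<\gamma_+$ such that $[\gamma_-,\gamma_+]$ does not meet $\{0,\dots,N\}$. Take the levels $(R^{-1},1,R)$ and volumes proportional to $(R^{\gamma_-},1,R^{-\gamma_+})$. Here $R\to\infty$ along integers that make the volumes rational. The weights of $\varrho_s$ are proportional to

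$$\big(R^{\gamma_--s},\;1,\;R^{s-\gamma_+}\big).$$

Hence $\varrho_\beta(\{1\})\to1$, while $\varrho_k(\{1\})\to0$ for $k=0,\dots,N$. Apply Theorem 3 with $R$ large and a small tolerance, and compare the two laws on the event $\{p_{U_\lambda}(\theta)=1\}$. ∎

## 6 Examples

### 6.1 Strongly convex models

Let $q=1$ and $\beta>0$. Let $U$ be smooth and strongly convex, with derivatives of polynomial growth. Then (1) satisfies Assumptions 1–3 for every $\epsilon$.

For $\Lambda=|\theta|^2+\epsilon|x|^2$ we have

$$\mathcal L_{U+u}\Lambda=-2z\cdot\nabla(U+u)+\text{const}\le C-c|z|^2,$$

uniformly in $u\in\mathcal B$. Hence $\mathcal L_{U+u}e^{c'\Lambda}\le C-e^{c'\Lambda}$ for small $c'>0$. The invariant laws therefore exist and are $M$-admissible for a single $M$.

It follows that (1) is generically biased for every $\epsilon>0$ and every $\beta\neq1$. If $U$ satisfies Assumptions 1–4 of [1], so does $U+u$ for $\|u\|_{C^3}$ small, with slightly changed constants. The obstruction is thus present inside the class studied there.

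### 6.2 An exact scheme whose parameter rests

Let $d_\theta=d_x=N=1$, $U=\theta^2+x^2$, $K=[-1,1]^2$, $\xi_0=1$, $q=1$ and $\beta>0$. Use as auxiliary variables a real number $Y$ and a clock $c\in\mathbb R^2$ that rotates at unit speed on the unit circle. Let $\Xi\in C_c^\infty(\mathbb R^2)$ equal $-1$ on an arc $\Gamma_0$ and $1$ on an arc $\Gamma_1$. With $\phi$ the $\mathcal N(0,1/2)$ density, set

$$\mathrm dX=\mathrm d\,\Xi(c),\qquad\mathrm dY=\big(e^{-u(\theta,X)}-1\big)\phi(X)\,\mathrm dX .$$

Let $\theta$ have generator $\beta^{-1}\partial_\theta^2-2\theta\partial_\theta$, multiplied by a cutoff in $c$ that vanishes on the circle outside $\Gamma_0$.

The parameter moves only while $\Xi(c)=-1$. So we obtain a stationary law by taking $\theta\sim\rho_\beta[U]$, an independent uniform $c$, $X=\Xi(c)$ and $Y=\int_{-1}^X(e^{-u(\theta,x)}-1)\phi(x)\,\mathrm dx$. On $\Gamma_1$ we then have $1+Y=p_{U+u}/p_U\in[1/e,e]$.

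Choose nonnegative $h,h_1\in C_c^\infty$ as follows. On this range of $Y$, $h(Y)=3^\beta(1+Y)^\beta-1$. On the circle, $h_1$ has mean one and vanishes outside $\Gamma_1$. Dividing the generator by $1+h_1(c)h(Y)$ multiplies the stationary law by the same factor. The new $\theta$-marginal is exactly $\rho_\beta[U+u]$, for every $u\in\mathcal B$. This scheme satisfies Assumptions 1 and 2, and violates only Assumption 3.

## 7 Conclusions

Among diffusions with a noisy parameter and $N$ latent particles, replication already gives every temperature that can be sampled exactly. Any other temperature requires a limit, such as the scale separation of [1]. For schemes of Langevin type, the separation needed to improve on IPLA in the worst case is of the same order as the one at which averaging takes effect.

We have not treated general hypoelliptic noise, schemes with several interacting copies of the parameter, or stationary laws with polynomial tails.

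## Appendix A. Proofs

### A.1 Proof of Lemma 1

Let $h=\kappa\lambda$. The conjugated operator is

$$e^{-\mathrm ih\theta_1}\mathcal L_Ue^{\mathrm ih\theta_1}=\mathcal L_U+\mathrm ih\Big(b_{\theta_1}+2\sum_jA_{\theta_1z_j}\partial_{z_j}\Big)-h^2A_{\theta_1\theta_1}.$$

We split it as $T+R$ and construct a right inverse $Q$ of $T$.

*Overdamped case.* Let $T=-h^2A_{\theta_1\theta_1}$ and $Q=T^{-1}$. By Assumptions 2 and 3(a), $Q$ maps $\mathcal S^\mu$ to $\mathcal S^{\mu-2}$, and $R$ maps $\mathcal S^\mu$ to $\mathcal S^{\mu+1}$.

*Kinetic case.* The row $\theta_1$ of $A$ vanishes, because $A$ is positive semidefinite. Let $T=\mathrm ihv+\sigma^2\partial_v^2$ and $R=\mathcal L_U-\sigma^2\partial_v^2$. Each term of $R$ has at most one $v$-derivative, so $R$ maps $\mathcal S^\mu$ to $\mathcal S^{\mu+1/3}$.

Let $Y=\sqrt2\,\sigma B$, with $B$ a standard Brownian motion. Suppressing the other variables, the Feynman–Kac semigroup of $T$ is

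$$e^{tT}F(v)=\mathbb E\Big[e^{\mathrm ih\int_0^t(v+Y_{t'})\,\mathrm dt'}F(v+Y_t)\Big]=e^{-\sigma^2h^2t^3/12}\,\mathbb E\Big[e^{\mathrm iht(v+Y_t/2)}F(v+Y_t)\Big].$$

The second equality holds because $\int_0^tY_{t'}\,\mathrm dt'-tY_t/2$ is a centred Gaussian of variance $\sigma^2t^3/6$, independent of $Y_t$.

Apply $\partial^\alpha$. The term in which $j$ of the $v$-derivatives fall on the exponential is bounded by

$$Ce^{-\sigma^2h^2t^3/12}(|h|t)^j(1+t)^C\lambda^{\mu+(\alpha_v-j)/3}\langle z\rangle^C .$$

Rescaling $t$ by $\lambda^{-2/3}$ shows that its integral over $t>0$ is $O(\lambda^{\mu-2/3+\alpha_v/3}\langle z\rangle^C)$. Hence $Q=-\int_0^\infty e^{tT}\,\mathrm dt$ maps $\mathcal S^\mu$ to $\mathcal S^{\mu-2/3}$, and $TQ$ is the identity.

*Conclusion.* In both cases, $RQ$ lowers the order by at least $1/3$. Both $Q$ and $R$ preserve vanishing outside $E_I$, since $E_I$ is closed and is defined by the particle positions alone. For $G=Q\sum_{j<n}(-RQ)^jF$ we have

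$$(T+R)G=F-(-RQ)^nF,$$

and it suffices to take $n\ge\max\{1,3(\mu+J)\}$. ∎

### A.2 Proof of Lemma 2

*Expansion of the scheme.* We can write $\mathcal Ju_\lambda=\sum_{i,\pm}e^{\pm\mathrm ik_i\lambda\theta_1}\zeta_{i,\pm}$, where the entries of $\zeta_{i,\pm}$ lie in $\mathcal S^r$ and vanish outside $E_{\{i\}}$. Moreover, $|\tau\mathcal Ju_\lambda|_\infty\le C\tau\lambda^r\le\xi_0$ for large $\lambda$. Taylor's theorem in $\xi$ gives

$$\mathcal L_{U+\tau u_\lambda}=\sum_{j=0}^m\tau^j\mathcal L_j+\mathcal L_{\rm rem},\qquad W=\sum_{j=0}^m\tau^jW_j+W_{\rm rem},$$

with $\mathcal L_0=\mathcal L_U$. The coefficients of $\mathcal L_{\rm rem}$ and the function $W_{\rm rem}$ are $O\big((\tau\lambda^r)^{m+1}\langle z\rangle^C\big)$.

The function $W_j$ and the coefficients of $\mathcal L_j$ are $j$-linear in $\mathcal Ju_\lambda$. Each therefore has the form $\sum_{|n|_1\le j}e^{\mathrm i(n\cdot k)\lambda\theta_1}H_n$ with $H_n\in\mathcal S^{jr}$. If $n_i\ne0$, every product contributing to $H_n$ contains a factor $\zeta_{i,\pm}$. So $H_n$ vanishes outside $E_{\operatorname{supp}n}$.

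*Construction of a test function.* Let $\mathcal W_j$ be the space of sums

$$\sum_{|n|_1\le j}e^{\mathrm i((n-\mathbf 1)\cdot k)\lambda\theta_1}F_n,\qquad F_n\in\mathcal S^{js}\text{ vanishing outside }E_{\operatorname{supp}n}.$$

Then $W_jf_\lambda\in\mathcal W_j$. Also $\mathcal L_i\mathcal W_j\subset\mathcal W_{i+j}$ for $i\ge1$. For the orders, this holds because two derivatives cost at most $\lambda^2$ and $ir+2\le is$. For the supports, it follows from (6) and the inclusion $\operatorname{supp}(n+n')\subset\operatorname{supp}n\cup\operatorname{supp}n'$.

Let $j\le m$. By (5), the only possible term of frequency zero in an element of $\mathcal W_j$ is the one with $n=\mathbf 1$. By (6), this term vanishes identically. Lemma 1 thus applies to every term, and we can choose $g_j\in\mathcal W_j$ successively so that

$$\mathcal L_0g_j=W_jf_\lambda-\sum_{i=1}^j\mathcal L_ig_{j-i}+O\big(\lambda^{-J}\langle z\rangle^C\big),\qquad j=0,\dots,m .$$

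Set $g=\sum_{j\le m}\tau^jg_j$. In $\mathcal L_{U+\tau u_\lambda}g-Wf_\lambda$, the terms of degree at most $m$ in $\tau$ cancel up to the errors just displayed. What remains consists of $\tau^{i+j}\mathcal L_ig_j$ with $i+j>m$, together with $\mathcal L_{\rm rem}g$ and $W_{\rm rem}f_\lambda$. Since $\tau\lambda^s\le1$,

$$|\mathcal L_{U+\tau u_\lambda}g-Wf_\lambda|\le C\big(\lambda^{-J}+(\tau\lambda^s)^{m+1}\big)\langle z\rangle^C. \tag{7}$$

*Conclusion.* The function $g$, its derivatives and the coefficients grow polynomially, and $\pi$ has all moments. A cutoff argument gives $\pi(\mathcal L_{U+\tau u_\lambda}g)=0$. Now integrate (7). The moments of $\pi$ are bounded in terms of $M$, and $|\pi(W)|\ge1/M$. ∎

### A.3 Proof of Lemma 3

The $\varphi_i$ have disjoint supports. Hence $p_{U+\tau u_\lambda}(\theta)=P(\theta,\zeta)$ at $\zeta_i=\tau\cos(k_i\lambda\theta_1)$, where

$$P(\theta,\zeta)=p_U(\theta)+\sum_{i=1}^m\int e^{-U(\theta,x)}\big(e^{-\zeta_i\chi(\theta)\varphi_i(x)}-1\big)\,\mathrm dx .$$

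Expand $P^\beta$ in $\zeta$ to degree $m$. The coefficients are smooth in $\theta$, and the remainder is $O(\tau^{m+1})$ on $K_\theta$.

A monomial $\zeta^\alpha$ contains only frequencies $(n\cdot k)\lambda$ with $|n_i|\le\alpha_i$. By (5) and integration by parts, those with $n\ne\mathbf 1$ contribute $O(\lambda^{-J})$ to $\int f_\lambda qP^\beta\,\mathrm d\theta$, for every $J$. The mode $n=\mathbf 1$ occurs only in $\zeta_1\cdots\zeta_m$, with amplitude $(\tau/2)^m$. Since $P$ is a sum of functions of one $\zeta_i$ each, the coefficient of this monomial is

$$\beta(\beta-1)\cdots(\beta-N)\,p_U^{\beta-m}\prod_{i=1}^m\Big(-\chi\int\varphi_ie^{-U}\,\mathrm dx\Big).$$

The normalising constant converges to $\int qp_U^\beta\,\mathrm d\theta$. The claim follows with

$$c_*=\Big(-\frac12\Big)^m\frac{\int q\,\chi^{m+1}p_U^{\beta-m}\prod_i\big(\int\varphi_ie^{-U}\mathrm dx\big)\,\mathrm d\theta}{\int qp_U^\beta\,\mathrm d\theta}\neq0 .\qquad∎$$

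### A.4 Proof of Lemma 4

*Choice of subsets.* Let $\eta'=\eta/4$. Take an integer $H$ such that all $h_i=H\ell_i-1$ are integers, and let $D=H^2$. Let $T\subset S\subset\{1,\dots,D\}$ with $|S|\le N$, and let $I$ be a uniformly random subset of size $h_i$. In terms of falling factorials,

$$\mathbb P_i(I\cap S=T)=\frac{(h_i)_{|T|}(D-h_i)_{|S|-|T|}}{(D)_{|S|}}=\Big(\frac{\ell_i}H\Big)^{|T|}\big(1+o(1)\big)\qquad\text{as }H\to\infty. \tag{8}$$

Fix $H$ so large that the last factor lies in $[1-\eta',1+\eta']$ for all $i$, $S$ and $T$. Choose a list of subsets $I_0,\dots,I_{P-1}$ in which a fraction $\alpha_i$ have size $h_i$, and all subsets of that size occur equally often.

*The model.* Let $\varphi_1,\dots,\varphi_D$ be smooth probability densities on $\mathbb T^{d_x}$ with disjoint supports. Let $\psi:[0,1]\to[0,1]$ be smooth, zero near the endpoints and equal to $1$ on $[\kappa,1-\kappa]$. The small number $\kappa$ is chosen last. On the block $\omega\in[b/P,(b+1)/P]$ define

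$$e^{-V(\omega,x)}=\frac1H\Big(1+\psi(P\omega-b)\sum_{d\in I_b}\varphi_d(x)\Big).$$

Call the part of the block where $P\omega-b\in[\kappa,1-\kappa]$ its plateau. Let $\Pi_i$ be the union of the plateaus with $|I_b|=h_i$. The set $\Pi_i$ has measure $(1-2\kappa)\alpha_i$. The marginal likelihood equals $\ell_i$ on $\Pi_i$, and lies in $[1/H,\ell_n]$ everywhere. Since $\theta\mapsto\lambda\theta_1$ sends Lebesgue measure to Lebesgue measure, Theorem 3(i) holds for small $\kappa$.

*Proof of (a).* On block $b$, the vector $\mathbf V$ depends on $\omega$ only through $t=\psi(P\omega-b)$. Thus $\hat b/a=\Gamma_b(z,t)\,\partial_\omega t$, where $\Gamma_b$ is smooth on $E\times[0,1]$ and does not depend on the choice of $\psi$. Set

$$\Phi(z,\omega)=\int_0^{\psi(P\omega-b)}\Gamma_b(z,t)\,\mathrm dt .$$

This vanishes near the ends of each block. It is therefore smooth on $E\times\mathbb T$, and $\partial_\omega\Phi=\hat b/a$.

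*Proof of (b).* By compactness, $a^{-1}e^\Phi$ is bounded above and away from zero, uniformly in $z$, $\omega$ and $\kappa$. For small $\kappa$ we thus have $\sum_i\nu_z(\Pi_i)\ge1-\eta'$ for all $z$.

Let $S(z)$ be the set of $d$ such that $\varphi_d(x^j)>0$ for some $j$. Then $|S(z)|\le N$. For fixed $z$, both $\mathbf V$ (as a function of $t$) and $\Gamma_b$ depend on $b$ only through $I_b\cap S(z)$. On the plateau of block $b$, the function $a^{-1}e^\Phi$ is consequently a positive constant $\Psi(z,I_b\cap S(z))$. It follows that

$$\nu_z(\Pi_i)=C(z)\,\alpha_i\sum_{T\subset S(z)}\Psi(z,T)\,\mathbb P_i\big(I\cap S(z)=T\big),$$

with $C(z)>0$ independent of $i$. By (8), $\nu_z(\Pi_i)/X_i(z)\in[1-\eta',1+\eta']$, where

$$X_i(z)=\alpha_i\sum_{k=0}^N\tilde c_k(z)\,\ell_i^k,\qquad\tilde c_k(z)=C(z)H^{-k}\sum_{T\subset S(z),\,|T|=k}\Psi(z,T)\ge0 .$$

Define the measurable probability vector $c(z)$ by $c_k(z)\propto\tilde c_k(z)\sum_i\alpha_i\ell_i^k$. Then

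$$\frac{X_i}{\sum_{i'}X_{i'}}=\sum_kc_k(z)\varrho_k(\{\ell_i\}),\qquad\sum_{i'}X_{i'}\ge\frac{1-\eta'}{1+\eta'} .$$

Finally, choose smooth $F_i$ with $0\le F_i\le\mathbf 1_{\Pi_i}$ and with average at least $1-\eta'$ on each plateau of $\Pi_i$. The density of $\nu_z$ is constant on each plateau, so

$$\nu_z(F_i)\ge\frac{(1-\eta')^3}{1+\eta'}\sum_kc_k(z)\varrho_k(\{\ell_i\})\ge(1-\eta)\sum_kc_k(z)\varrho_k(\{\ell_i\}).\qquad∎$$
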